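# PRINCIPAL COMPONENTS OF SPARSELY OBSERVED FUNCTIONS WITHOUT SMOOTHNESS: OPTIMAL SAMPLING PLANS

Claude

*Autonomous unpublished manuscript*

Theory for principal component analysis of discretely observed curves rests on smoothness. We show that, for eigenvalues, smoothness is unnecessary if the observation times can be chosen in advance, at random, and shared among subjects. The domain may be any probability space, and the only condition on the curves is a uniform exponential moment bound. With two noisy observations on each of $n$ subjects, an eigenvalue that is separated from its neighbors has a root-$n$ consistent, asymptotically normal estimator, and estimation of its eigenfunction reduces to ordinary regression. If the number $m$ of observations per subject diverges, however slowly, such an eigenvalue can be estimated as well, to first order, as from complete curves. Without separation, an eigenvalue of size $\theta$ can be estimated to within $\min\{\theta,(\theta+m^{-1})(n\theta)^{-1/2}\}$, up to logarithmic factors. On nonatomic domains we prove a matching lower bound for every plan that is independent of the curves and errors. The minimax error for the whole spectrum is therefore $n^{-1/2}+(nm^2)^{-1/3}$, up to logarithmic factors. When $m$ is bounded, neither independent random times nor a common grid allows uniformly consistent estimation over this class.

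## 1. Introduction.

1.1. *Sampling plans and smoothness.* Suppose that each of $n$ independent random functions is measured, with error, at no more than $m$ points. Two ways of placing those points dominate the literature. Either all subjects are measured on one grid, or each subject receives its own independent random times.

Hall, Müller and Wang [9] compared these plans for principal component analysis (PCA). Assuming two derivatives, they showed that independent times give root-$n$ consistent eigenvalue estimators even when $m=2$, and eigenfunction estimators with the regression rate $n^{-2/5}$. A grid of fixed size does not give consistency. They pointed to smoothness as a reason why the difficulties of high-dimensional PCA are absent.

Their question was how performance depends on the sampling plan. Here we ask what the best plan can achieve, and find that it does not need smoothness at all. It lies between the two classical plans: the times are random, but each is used by several subjects. We assume throughout that the observations have uniformly bounded exponential moments and that the times are drawn without reference to the responses. There are three main conclusions.

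First, for an eigenvalue separated from its neighbors, root-$n$ consistency with $m=2$ holds for measurable processes on an arbitrary domain. So does first-order equivalence to complete-data PCA when $m\to\infty$. The eigenfunction can be estimated by an ordinary regression smoother, for which only its own smoothness matters.

Second, with no condition on spacings, we determine up to logarithmic factors the minimax error for eigenvalues of every size, on any nonatomic domain. The minimum is taken over plans as well as estimators. For the whole spectrum there is a transition from the rate $(nm^2)^{-1/3}$ to the rate $n^{-1/2}$ at $m\asymp n^{1/4}$.

Third, sharing is necessary. A plan that is uniformly root-$n$ consistent without smoothness must allow of order $n$ time points to be visited by more than one subject.

The reason such results are possible is that a principal component score is an integral, and Monte Carlo integration needs no derivatives. The score can be approximated by a weighted sum of the curve's values at randomly drawn "anchor" points, with weights learned from subjects measured only at anchors. Subjects who share a further random time then reveal how much variance the approximate score explains. That quantity is a Rayleigh quotient, so errors in the weights enter only to second order.

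Smoothing theory for sparse functional data has been developed by Yao, Müller and Wang [24], Cai and Yuan [5], Li and Hsing [16] and Zhang and Wang [25]. Zhou, Wei and Yao [26] and Yan and Yao [23] treat components of diverging index, and common grids are studied in [1, 4]. These results assume smoothness and take the plan as given.

The closest methods come from matrix sampling. Koltchinskii and Giné [14] approximate the spectrum of an integral operator by that of a completely observed random kernel matrix. Bhattacharjee et al. [2] and Swartworth and Woodruff [21] approximate eigenvalues of bounded matrices from exact entries, and a noiseless version of our Rayleigh quotient appears in Algorithm 3 of [21]. In our problem no value of the covariance is observed. Power sums of eigenvalues can be estimated by counting cycles [7, 13, 15], and leading eigenvalues of very sparsely sampled matrices are studied in [3]. We borrow the noisy power method from [10], the use of asymmetry to remove bias from [3, 6], and the second-moment method for spiked matrices from work such as [19]. Lemma 3 is a relative perturbation bound in the spirit of [12].

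## 2. Functional PCA with shared observation times.

2.1. *Model.* Let $(\mathscr I,\nu)$ be a probability space from which we can sample. We call its points times. Let $X_1,\ldots,X_n$ be independent copies of a jointly measurable process $X$ on $\mathscr I$, with unknown mean $\mu$ and covariance $\psi$. We observe

$$Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le l\le m_i\le m,$$

where $m\ge2$. The errors are independent copies of a zero-mean variable $\varepsilon$, and are independent of the curves. A *plan* is a random array $(T_{il})$ that is independent of curves and errors. Replicate measurements at one time are allowed. Our standing assumption is

$$\sup_{t\in\mathscr I}E\exp|X(t)+\varepsilon|\le3.\tag{C}$$

The constant merely fixes the units. Write $\mathcal P$ for the class of laws of $(X,\varepsilon)$ that satisfy (C). Since $e^y\ge1+y^2$ for $y\ge 0$, we have $E\{X(t)+\varepsilon\}^2\le2$. All moments of $X(t)$ are uniformly bounded, by Jensen's inequality.

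Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\psi$ on $L_2(\nu)$, padded with zeros if necessary, and let $\psi_j$ be the eigenfunctions. Then $\sum_j\theta_j\le2$. Put $x=X-\mu$ and $\zeta_j=\int x\psi_j\,d\nu$, and write $\zeta_{ij}$ for the score of subject $i$. If $\theta_j>0$ we use the version $\psi_j(t)=\theta_j^{-1}E\{x(t)\zeta_j\}$, which is bounded.

2.2. *Anchors, readings and batches.* An *anchor set* of size $K$ is a list $t_1,\ldots,t_K$ of independent draws from $\nu$. To take a *$q$-point reading* of a subject on this set, draw $k_1,\ldots,k_q$ independently and uniformly from $\{1,\ldots,K\}$. Obtain responses $Y_1,\ldots,Y_q$ at the corresponding anchors, and form

$$z=K^{1/2}q^{-1}\sum_{l=1}^qY_l\,e_{k_l},$$

where $e_k$ is the $k$th coordinate vector of $\mathbb R^K$. Different readings use independent labels and separate measurements.

A *pair* consists of two subjects measured at the same times. It is treated as a single subject whose response is the difference of the two responses, divided by $2^{1/2}$. This removes $\mu$ and preserves $\psi$.

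A *batch* consists of $N$ pairs. Each gives a $q$-point reading $z_i$ on one anchor set, and a $q$-point reading $z_i'$ on the same or a second anchor set. In batches, and only there, every subject's responses are first truncated at $\pm10\log n$. A batch yields

$$\hat C=N^{-1}\sum_{i=1}^Nz_i'z_i^{\mathrm T}.\tag{2.1}$$

When the two anchor sets coincide, put $\hat G=(\hat C+\hat C^{\mathrm T})/2$. Different batches use different subjects. Below, $c_1$ and $c_2$ are sufficiently large absolute constants, and an estimator is set to zero whenever its formula is undefined.

2.3. *Estimating one component.* Draw an anchor set of size $K=\lfloor n/(\log n)^{c_1}\rfloor$. Put $s_0=\lceil(\log n)^2\rceil$, and take $2s_0+1$ batches on this set, with $q=1$ and $N=\lfloor n/(\log n)^3\rfloor$. This *pilot* uses $O(n/\log n)$ subjects and gives $\hat G_0,\ldots,\hat G_{2s_0}$.

Let $\tilde\theta$ be the $j$th largest eigenvalue of $\hat G_0$, with unit eigenvector $w_0$. Define

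$$\hat F_s=I-\tfrac19(\hat G_{2s}-\tilde\theta I)(\hat G_{2s-1}-\tilde\theta I),\qquad w_s=\hat F_sw_{s-1}/\|\hat F_sw_{s-1}\|,$$

and put $w=w_{s_0}$. For a reading $z$, we call $w^{\mathrm T}z$ an *estimated score*. The remaining subjects are divided into as many blocks as possible, say $B$, in one of two ways.

*Two-point plan.* Block $b$ contains three pairs and has a new time $T_b$, drawn from $\nu$. The first two pairs give responses $Y_{b1},Y_{b2}$ at $T_b$, and estimated scores $U_{b1},U_{b2}$ from one-point readings. The third pair gives two estimated scores $U_{b3},U_{b3}'$ from one-point readings. Put

$$L_b=U_{b1}Y_{b1}U_{b2}Y_{b2},\qquad D_b=U_{b3}U_{b3}'.\tag{2.2}$$

*Plan for diverging $m$.* Replace $m$ by $\min(m,n)$, and put $q=\lfloor m/3\rfloor$ and $d=\lceil m^{1/2}\rceil$. A block contains $d$ unpaired subjects and has $q$ new times, drawn independently from $\nu$. Subject $i$ gives responses $Y_{i1},\ldots,Y_{iq}$ at these times, and estimated scores $U_i,U_i'$ from two $q$-point readings. Let $D_b$ be the unbiased sample covariance of $(U_i,U_i')$ in the block. Let $L_b$ be the average, over ordered quadruples of distinct members, of

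$$h=\frac{(U_1-U_2)(U_3-U_4)}{4q}\sum_{l=1}^q(Y_{1l}-Y_{2l})(Y_{3l}-Y_{4l}).\tag{2.3}$$

In either case $\hat\theta_j=\bar L/\bar D$, where bars denote averages over blocks. Neither plan depends on $j$.

2.4. *Estimating the whole spectrum.* Put $J=\lfloor\log_2n\rfloor$ and $N=\lfloor n/(8J)\rfloor$. For each $\lambda\in\{2^{-1},\ldots,2^{-J}\}$ define

$$q=\min(\lfloor m/2\rfloor,\lambda^{-1}),\qquad\eta=\frac1{q\lambda(N\lambda)^{1/2}},\qquad K=\Big\lceil\frac1{\lambda\eta}\Big\rceil,\qquad K'=\Big\lceil\frac1{\lambda\eta^2}\Big\rceil.\tag{2.4}$$

Call $\lambda$ *admissible* if $\eta\le(\log n)^{-c_2}$. For each admissible $\lambda$, draw two anchor sets, of sizes $K$ and $K'$, and take four batches.

Two batches have both readings on the first set, and give $\hat G$ and $\hat G_*$. The other two have $z_i$ on the first set and $z_i'$ on the second, and give $\hat C_1$ and $\hat C_2$. Let $W$ have rows $\hat\gamma_k^{-1/2}\hat u_k^{\mathrm T}$, where $(\hat\gamma_k,\hat u_k)$ runs through the orthonormal eigenpairs of $\hat G$ with $\hat\gamma_k\ge\lambda/4$. Put $\Gamma=W\hat G_*W^{\mathrm T}$ and

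$$\check\theta_j(\lambda)=s_j\big(\Gamma^{-1/2}W\hat C_1^{\mathrm T}\hat C_2W^{\mathrm T}\Gamma^{-1/2}\big),\tag{2.5}$$

where $s_j$ is the $j$th largest singular value, taken to be zero if $j$ exceeds the dimension.

Finally, $\check\theta_j=\check\theta_j(\lambda)$ for the largest admissible $\lambda$ such that $\check\theta_j(\lambda)\ge3\lambda$. If there is no such $\lambda$, put $\check\theta_j=0$.

## 3. Theoretical properties.

3.1. *Main theorems.* For $\delta>0$, let $\mathcal P_j(\delta)$ be the set of laws in $\mathcal P$ with $\min(\theta_{j-1}-\theta_j,\theta_j-\theta_{j+1})\ge\delta$, where $\theta_0=\infty$. Let $L_*$ and $D_*$ be defined as at (2.2), except that each estimated score is replaced by $\psi_j(T)$ times the pair's response at $T$, for a new independent draw $T$ from $\nu$. The letters $c$ and $C$ denote positive absolute constants.

THEOREM 1. *Fix $j\ge1$ and $\delta>0$. The following stochastic orders hold uniformly over $\mathcal P_j(\delta)$.*

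(a) *Under the two-point plan, $\hat\theta_j-\theta_j=O_p(n^{-1/2})$. For each fixed law in $\mathcal P_j(\delta)$, $n^{1/2}(\hat\theta_j-\theta_j)$ is asymptotically normal with mean zero and variance $6(\theta_j^{-2}\operatorname{var}L_*+\operatorname{var}D_*)$.*

(b) *Under the same plan, put $Z_b=U_{b1}Y_{b1}$. Given the pilot, the $(T_b,Z_b)$ are independent and identically distributed, $T_b$ has law $\nu$, and $E(Z_b^2\mid T_b)\le C$. Their regression function $g$ satisfies*

$$\min_{\pm}\,\sup_{t\in\mathscr I}|\bar L^{-1/2}g(t)\pm\psi_j(t)|=O_p\{n^{-1/2}(\log n)^C\}.$$

(c) *If $m=m(n)\to\infty$, then under the plan for diverging $m$,*

$$\hat\theta_j=n^{-1}\sum_{i=1}^n\zeta_{ij}^2+o_p(n^{-1/2}).$$

The expansion in (c) is that of the sample eigenvalue computed from complete, noiseless curves [8].

Next we remove the condition on spacings. Put $R(0)=0$ and

$$R(\theta)=\min\Big\{\theta,\ \frac{\theta+m^{-1}}{(n\theta)^{1/2}}\Big\}.$$

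THEOREM 2. *For all $n\ge C$, all $m\ge2$ and every law in $\mathcal P$, the plan and estimators of Section 2.4 satisfy, with probability at least $1-n^{-2}$,*

$$|\check\theta_j-\theta_j|\le(\log n)^CR(\theta_j)\qquad\text{for all }j\ge1.$$

No plan improves on this by more than the logarithmic factor, even for Gaussian curves measured without error.

THEOREM 3. *Assume $\nu$ is nonatomic. Let $n\ge1$, $m\ge2$, $j\ge1$ and $0<\theta\le c/j$. For every plan and every estimator $\tilde\theta_j$, there is a law in $\mathcal P$, with $X$ Gaussian, $\varepsilon=0$ and $\theta/2\le\theta_j\le2\theta$, under which*

$$P\{|\tilde\theta_j-\theta_j|\ge cR(\theta)\}\ge1/10.$$

We have $R(\theta)\le(2/n)^{1/2}+(nm^2)^{-1/3}$ for $\theta\le2$. Taking $j=1$ in Theorem 3, with $\theta=c$ and with $\theta=c(nm^2)^{-1/3}$, gives the following.

COROLLARY. *Assume $\nu$ is nonatomic and $n\ge C$, and put $r_{nm}=n^{-1/2}+(nm^2)^{-1/3}$. Throughout $\mathcal P$, $\sup_j|\check\theta_j-\theta_j|\le(\log n)^Cr_{nm}$ with probability at least $1-n^{-2}$. Conversely, for any plan and estimator, some law in $\mathcal P$ makes the error in $\theta_1$ at least $cr_{nm}$ with probability at least $1/10$.*

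The last result shows why times must be shared.

THEOREM 4. *Let $\nu$ be uniform on $[0,1]$. Suppose that, with probability 1, at most $s\ge0$ points are visited by more than one subject. Then every estimator satisfies*

$$\sup_{\mathcal P_1(1/4)}P\{|\tilde\theta_1-\theta_1|\ge(s+1)^{-1/2}/24\}\ge1/3.$$

3.2. *Discussion.* Independent times with a density have $s=0$, and a common grid, even a random one, has $s\le m$. For bounded $m$, therefore, both classical plans fail on a class where Theorem 1 gives the parametric rate.

Randomization is also necessary. Let $X$ be a random sign on all of $[0,1]$. A deterministic plan cannot distinguish $X$ from the process obtained by setting it to zero at the unvisited points of $[1/2,1]$, and this change halves $\theta_1$.

Theorem 1(b) transfers results from regression. Apply to $(T_b,\bar L^{-1/2}Z_b)$ any linear smoother whose weights have bounded absolute sum. The difference between $\bar L^{-1/2}g$ and $\pm\psi_j$ then adds only $O_p\{n^{-1/2}(\log n)^C\}$ to its error. For example, if $\nu$ is uniform on $[0,1]$ and $\psi_j$ has two bounded derivatives, local linear smoothing gives the $L_2$ rate $n^{-2/5}$ of [9]. The mean and all other eigenfunctions may be discontinuous everywhere.

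No constant in Theorems 1 and 2 depends on the domain. The theorems apply equally to images, to fields in any dimension, and to vectors with $p$ coordinates, where $\theta_j$ is an eigenvalue of the covariance matrix divided by $p$.

The threshold $m\asymp n^{1/4}$ in the corollary has the same order as that in [9], but a different cause. There it comes from the bias of a smoother. Here it comes from clusters of about $\theta^{-1}$ eigenvalues of size $\theta$.

The upper bounds require control over the observation times, and so do not apply to purely observational studies. We have not optimized constants or powers of $\log n$. The lower bounds do not cover sequential plans, in which times depend on earlier responses.

3.3. *Proof of Theorem 3.* We hide a rank-one perturbation in a random covariance matrix. Entries that the plan measures often are masked by the randomness of the matrix, and the other entries by sampling error.

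*Step* (i): *Two priors.* Let $r=\lceil1/(2\theta)\rceil$, which is large if $c$ is small. Divide half of $\mathscr I$ into $r$ cells of measure $1/(2r)$. Let $X$ be constant on cells, with vector of values $N(0,I+A)$, where $A$ has zero diagonal and operator norm $\|A\|\le1/4$.

Divide the other half into $j-1$ equal cells carrying independent standard normal values, or put $X=0$ there if $j=1$. This half is uninformative about $A$. Condition (C) holds, and

$$\theta_j=\{1+\lambda_{\max}(A)\}/(2r)\in[\theta/2,2\theta].$$

A subject sees at most $\min(m,r)$ of the $r$ cells, so from now on let $m$ denote this number. For a small absolute constant $\gamma$, put

$$b=\gamma\min[r^{-1},\{r/(nm^2)\}^{1/2}],\qquad a=10r^{-1/2},\qquad\tau=b/a.$$

Then $b\ge\gamma R(\theta)/3$, and

$$bm\le br\le\gamma,\qquad nm^2b^2\le\gamma^2r.\tag{3.1}$$

Let $\Omega$ be symmetric, with zero diagonal and independent standard normal entries above it. Let $v$ be independent and uniform on $\{-1,1\}^r$. Under prior 0 take $A=\tau\Omega$, and under prior 1 take $A=\tau\Omega+b(vv^{\mathrm T}-I)$. In either case replace $A$ by 0 if $\|A\|>1/4$. Write $P_0,P_1$ for the resulting laws.

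For large $r$, $\|\Omega\|\le3r^{1/2}$ with probability at least 0.99. On that event $\lambda_{\max}(A)\le0.3br$ under prior 0, and $\lambda_{\max}(A)\ge0.6br$ under prior 1. Suppose an estimator has error less than $0.07b$ with probability exceeding 0.9 for every $A$. It then yields an event $\mathcal E$ with

$$P_0(\mathcal E)\le0.11,\qquad P_1(\mathcal E)\ge0.89.\tag{3.2}$$

We show that this is impossible.

*Step* (ii): *Revealing part of the matrix.* Condition on the plan. Let $\mathcal S_i$ be the set of cells seen by subject $i$. For $e=\{k,l\}$ with $k\ne l$, put $v_e=v_kv_l$, and let $n_e$ count the subjects with $e\subseteq\mathcal S_i$. Call $e$ *heavy* if $n_e>\gamma/(b^2r)$, and *light* otherwise. By (3.1), at most $\gamma r^2/2$ entries are heavy.

Split $b(vv^{\mathrm T}-I)=H_v+D_v$ into its heavy and light parts. In addition to the data, reveal $\Xi=\Omega$ under prior 0 and $\Xi=\Omega+H_v/\tau$ under prior 1. Let $\mathcal G=\{\|\Xi\|\le13r^{1/2}\}$. Since $\|H_v\|$ and $\|D_v\|$ are at most $br$, we have $P_1(\mathcal G)\ge0.99$, and on $\mathcal G$ no replacement of $A$ occurs. Let $\Lambda$ be the likelihood ratio of the enlarged data.

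If $p_M$ is the $N(0,M)$ density, then for small symmetric $D,D'$,

$$\int p_{M+D}\,p_{M+D'}/p_M=\det(I-M^{-1}DM^{-1}D')^{-1/2}.$$

Let $v'$ be an independent copy of $v$. The product of the likelihood ratios of $\Xi$ for $v$ and for $v'$ equals $\exp(a^2\sum_{e\text{ heavy}}v_ev_e')$ times the likelihood ratio for the shift $\Xi=\Omega+(H_v+H_{v'})/\tau$. After this shift, $\mathcal G$ implies $\|\Omega\|\le33r^{1/2}$. Hence

$$E_0(\Lambda^21_{\mathcal G})\le\sup_{\|\Omega\|\le33r^{1/2}}E_{v,v'}\exp\Big(a^2\sum_{e\text{ heavy}}v_ev_e'+\sum_i\Phi_i\Big).\tag{3.3}$$

Here

$$\Phi_i=-\tfrac12\log\det(I-QDQD'),\qquad Q=(I+H+H')^{-1}.$$

The matrices $D,H,D',H'$ are the restrictions of $D_v,H_v,D_{v'},H_{v'}$ to $\mathcal S_i$, multiplied on both sides by $B_i^{-1/2}$, where $B_i$ is the restriction of $I+\tau\Omega$. For small $\gamma$ we have $B_i\ge I/2$, and all four matrices have Frobenius norm at most $2bm\le1/8$.

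*Step* (iii): *Expansion of $\Phi_i$.* Let $J_i$ be the largest of the Frobenius norms of $DD'$, $DH'$, $HD'$ and $HH'$. Expand $Q=\sum_k(-H-H')^k$. Each word in $DQD'$ contains an unprimed letter followed by a primed one. Thus $\|DQD'\|_F\le CJ_i$, and

$$\Phi_i\le\tfrac12\operatorname{tr}(QDQD')+CJ_i^2.$$

In the trace, the words with just one primed letter sum to

$$F_{i1}=\operatorname{tr}\{(I+H)^{-1}D(I+H)^{-1}D'\}.$$

Those with just one unprimed letter sum to the analogous quantity $F_{i2}$, with $H'$ in place of $H$. The two sums have only $F_{i0}=\operatorname{tr}(DD')$ in common.

Every other word has at least two letters of each kind. Read cyclically, it therefore contains two disjoint adjacent pairs of unlike letters. If its length is $k+2$, its trace is at most $J_i^28^{2-k}$ in absolute value, and there are at most $(k+1)2^k$ such words. Consequently

$$\Phi_i\le\tfrac12(F_{i1}+F_{i2}-F_{i0})+CJ_i^2.\tag{3.4}$$

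*Step* (iv): *Exponential moments.* By hypercontractivity ([18], Chapter 9), the $L_p$ norm of $\sum c_ev_e$ is at most $(p-1)(\sum c_e^2)^{1/2}$ for $p\ge2$. So each fixed exponential moment of this sum tends to 1 as $\sum c_e^2\to0$. Given $v'$, the heavy sum in (3.3) has this form, with $\sum c_e^2\le a^4\gamma r^2\le C\gamma$.

Given $v$, we have $\sum_iF_{i1}=\sum_{e\text{ light}}c_ev_e'$, where $c_e=2b\sum_{i:e\subseteq\mathcal S_i}(M_i)_e$ for matrices $M_i$ that are free of $v'$ and satisfy $\|M_i\|_F\le Cbm$. By the Cauchy–Schwarz inequality and (3.1),

$$\sum c_e^2\le4b^2\,\frac{\gamma}{b^2r}\,\sum_i\|M_i\|_F^2\le C\gamma^3.$$

The same argument covers $\sum_iF_{i2}$ and $\sum_iF_{i0}$.

Finally, $J_i^2\le4\sum\|MB_i^{-1}M'\|_F^2$, where $M$ ranges over the restrictions of $D_v,H_v$, and $M'$ over those of $D_{v'},H_{v'}$. Given $v'$, each entry of $MB_i^{-1}M'$ is, up to sign, a linear form in $v$ whose squared coefficients sum to at most $4b^4m$. Thus $\sum_iJ_i^2$ is bounded by a weighted sum of squares of linear forms in $v$ with unit coefficient norm. The total weight is at most $64nm^3b^4\le64\gamma^4$. Such forms are uniformly sub-Gaussian. By Jensen's inequality, each fixed exponential moment of $\sum_iJ_i^2$ therefore tends to 1 as $\gamma\to0$.

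These bounds are uniform. By (3.4) and Hölder's inequality, (3.3) is at most 2 for a small absolute $\gamma$. Hence

$$P_1(\mathcal E)\le0.01+\{2P_0(\mathcal E)\}^{1/2}.$$

By concavity this persists after averaging over the plan, and it contradicts (3.2). ∎

3.4. *Proof of Theorem 4.* Divide $[0,1]$ into $r$ equal cells. Give them independent labels $\sigma_k$, equal to 0 with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Given the labels, let $X=\sigma_k\zeta$ on cells with $\sigma_k\ne0$, where $\zeta$ is one random sign. Let $X$ take independent random signs on the other cells, and put $\varepsilon=0$. Condition (C) holds. As $r\to\infty$, $\theta_1\to p$ and $\theta_2\to0$ in prior probability.

With probability tending to 1, distinct observation times fall in distinct cells. Under the prior, a cell visited by only one subject then yields a fair sign, independent of all other data, whatever the value of $p$. At most $s$ cells are shared. So the data can be generated from $s$ Bernoulli$(p)$ variables by a mechanism that does not involve $p$.

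Compare $p=1/2$ with $p=1/2+\Delta$, where $\Delta=(s+1)^{-1/2}/8$. The Kullback–Leibler divergence is at most $4s\Delta^2\le1/16$, so the total variation distance is at most $0.18+o(1)$. Under one of the two priors, an error of at least $\Delta/3$ has probability at least $0.41-o(1)$. Let $r\to\infty$. ∎

## 4. Proof of Theorem 1.

*Step* (i): *Notation and truncation.* Write $a\lesssim b$ if $a\le(\log n)^Cb$ for $n\ge C$. We write $A+\lambda$ for $A+\lambda I$. Regard the variables $x(t)$ as vectors in a separable Hilbert space $\mathcal H$ of centered random variables, with covariance as inner product. Then $\|x(t)\|^2\le2$. The operator

$$\Sigma=\int x(t)\otimes x(t)\,\nu(dt)$$

has eigenvalues $\theta_j$ and eigenvectors $\zeta_j$, with $\|\zeta_j\|^2=\theta_j$. For an anchor set, define $S:\mathcal H\to\mathbb R^K$ by $(Sh)_k=K^{-1/2}\langle x(t_k),h\rangle$. Put

$$G=SS^*=\{\psi(t_k,t_l)/K\}_{kl},\qquad\Sigma_K=S^*S.$$

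Note that $G_{kk}\le2/K$ and $\|S^*y\|=\|G^{1/2}y\|$. For a second anchor set write $S'$, $G'$ and $\Sigma'=S'^*S'$.

Given the curves and times, truncated responses are independent. Their conditional means define a process whose $L_2$ distance from $X(t)$ is at most $2n^{-5}$ for every $t$, because $E(|Y|-10\log n)_+^2\le3n^{-10}$. The second-moment bounds above remain valid for this process, and $S$, $\Sigma$ and each $\theta_j$ change by $O(n^{-5})$. Whenever we analyze batches, the notation refers to the truncated process.

*Step* (ii): *Approximation lemmas.* We use the following operator Bernstein inequality ([22], Theorem 7.3.1; [17] for Hilbert spaces). Let $\xi_i$ be independent centered Hilbert–Schmidt operators with $\|\xi_i\|\le b$. Suppose $\sum E\xi_i\xi_i^*$ and $\sum E\xi_i^*\xi_i$ have norms at most $v$ and traces at most $dv$, where $d\ge1$. Then, for $s\ge1$,

$$P\Big[\Big\|\sum\xi_i\Big\|>C\{(vs)^{1/2}+bs\}\Big]\le Cde^{-s}.$$

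Let $n^{-1}\le\lambda\le q^{-1}$ and $K,K',N\le n$. Put $\rho=(q\lambda)^{-1}\ge1$ and $\eta=\rho(N\lambda)^{-1/2}$. For a linear map $A$ from $\mathbb R^K$ to a Hilbert space, define

$$\alpha(A)=\|A(G+\lambda)^{1/2}\|,\qquad\beta(A)=\alpha(A)+\lambda K^{1/2}\max_k\|Ae_k\|.$$

For maps on $\mathbb R^{K'}$ use $G'$ and $K'$.

LEMMA 1. *Condition on the anchors, and fix $A,A'$. With probability at least $1-n^{-10}$, the matrix (2.1) satisfies*

$$\|A'(\hat C-S'S^*)A^*\|\lesssim\eta\,\alpha(A')\beta(A)+\eta\,\alpha(A)\beta(A')+\eta^2\beta(A)\beta(A').$$

*If $A'$ is a row vector, the middle term can be omitted.*

PROOF. Given a pair's curves, $z$ and $z'$ are independent. The conditional mean $\bar z$ of $z$ has $\|\bar z\|\lesssim1$ and $E\bar z\bar z^{\mathrm T}=G$. It follows that $Ez'z^{\mathrm T}=S'S^*$ and

$$Ezz^{\mathrm T}\le G+2q^{-1}I\le2\rho(G+\lambda).\tag{4.1}$$

We have $\|A\bar z\|\lesssim\alpha(A)\lambda^{-1/2}$. Also, $A(z-\bar z)$ is an average of $q$ conditionally independent centered vectors of norm $\lesssim\beta(A)/\lambda$. By Hoeffding's inequality in Hilbert space [20],

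$$\|Az\|\lesssim\beta(A)(\rho/\lambda)^{1/2}\tag{4.2}$$

outside an event of probability $n^{-20}$. The same holds for $A'z'$.

Let $\xi$ equal $(A'z')(Az)^*$ when both bounds hold, and zero otherwise. Since always $\|Az\|\lesssim\beta(A)/\lambda$, this changes the mean by $\lesssim n^{-18}\beta(A)\beta(A')$. That is negligible, because $\eta^2\ge1/n$. By (4.1) and (4.2),

$$\|\xi\|\lesssim\frac\rho\lambda\beta(A)\beta(A'),\qquad\|E\xi\xi^*\|\lesssim\frac{\rho^2}\lambda\alpha(A')^2\beta(A)^2,$$

and the symmetric bound holds for $E\xi^*\xi$. If $A'$ is a row, then $\|E\xi^*\xi\|\le E\xi\xi^*$. Apply Bernstein's inequality with $d=n$, noting that $\rho/(N\lambda)\le\eta^2$. ∎

For $A\ge0$ and symmetric $B$, say that $B$ is *$\kappa$-close* to $A$ if

$$\|(A+\lambda)^{-1/2}(B-A)(A+\lambda)^{-1/2}\|\le\kappa.$$

LEMMA 2. *If $K\lambda\ge1$, then with probability at least $1-n^{-10}$, $\Sigma_K$ is $\kappa$-close to $\Sigma$ with $\kappa\lesssim(K\lambda)^{-1/2}$.*

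PROOF. The vectors $y_k=(\Sigma+\lambda)^{-1/2}x(t_k)$ satisfy $\|y_k\|^2\le2/\lambda$ and $Ey_k\otimes y_k\le I$. Apply Bernstein's inequality to the centered $y_k\otimes y_k$, with $v=2K/\lambda$ and $b=d=2/\lambda$. ∎

LEMMA 3. *Let $B$ be $\kappa$-close to $A$, with $\kappa\le1/4$, and let $s\in\{\lambda/2,\lambda\}$. The spectral projections $P=1(A\ge s)$ and $Q=1(B<s/2)$ satisfy*

$$\|(A+\lambda)^{1/2}Q\|\le(2\lambda)^{1/2},\qquad\|QP\|\le7\kappa.$$

PROOF. The first bound follows from $A+\lambda\le(B+\lambda)/(1-\kappa)$. Since $B\ge-\kappa\lambda$, we also have $\|BQ\|\le s/2$. Let $A^-$ invert $A$ on the range of $P$ and vanish on its complement. Then $\|(A+\lambda)^{1/2}A^-\|\le(6/\lambda)^{1/2}$ and

$$QP=Q(A-B)A^-+(BQ)(QP)A^-.$$

Hence $\|QP\|\le12^{1/2}\kappa+\|QP\|/2$. ∎

*Step* (iii): *The pilot.* To obtain uniformity, let the law vary with $n$ within $\mathcal P_j(\delta)$. We show that $v=S^*w$ satisfies

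$$\|v-\chi\zeta_j\|=O_p(\epsilon_n),\qquad\epsilon_n=n^{-1/2}(\log n)^C,\tag{4.3}$$

for a random scalar $\chi$ with $\chi^2\to1$ in probability.

Use Lemma 1 with $\lambda=q=1$, for both $\hat C$ and its transpose. Put $\Delta_s=\hat G_s-G$. The choice $A=A'=I$ gives $\max_s\|\Delta_s\|\lesssim(K/N)^{1/2}$, and this bound is $o(1)$ if $c_1$ is large. The choice $A=S^*$, $A'=y^{\mathrm T}$ has $\beta(A)\le C$, $\alpha(A')\le C\|y\|$ and $\beta(A')\le CK^{1/2}\|y\|$. It gives

$$\|S^*\Delta_sy\|\lesssim n^{-1/2}\|y\|\tag{4.4}$$

with probability $1-O(n^{-10})$, for any $y$ determined by the anchors and earlier batches.

Let $u$ be the $j$th unit eigenvector of $G$, and put $\Pi=I-uu^{\mathrm T}$. The mean squared Hilbert–Schmidt norm of $\Sigma_K-\Sigma$ is at most $4/K$. By the Weyl and Davis–Kahan inequalities,

$$S^*u=\pm\zeta_j+O_p(K^{-1/2}),\qquad\tilde\theta=\theta_j+o_p(1),\qquad\|\Pi w_0\|=o_p(1).$$

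Put $F=I-(G-\tilde\theta)^2/9$. Its eigenvalue on $u$ is $1-o_p(1)$. With probability tending to 1, its other eigenvalues lie in $[0,1-\delta^2/10]$. Moreover, $f_n=\max_s\|\hat F_s-F\|=o_p(1)$.

So, on an event with probability tending to 1, $\|\Pi w_{s-1}\|\le\delta/10$ implies $\|\hat F_sw_{s-1}\|\ge1-\delta^2/50$. It then also implies

$$\|\Pi w_s\|\le\varrho\|\Pi w_{s-1}\|+2f_n,\qquad\varrho=\frac{1-\delta^2/10}{1-\delta^2/50}<1.$$

By induction, $\max_s\|\Pi w_s\|=o_p(1)$. Since $G$ commutes with $F$ and $\Pi$, we likewise have

$$\|S^*\Pi w_s\|\le\varrho\|S^*\Pi w_{s-1}\|+2\|S^*(\hat F_s-F)w_{s-1}\|.$$

Now $9(F-\hat F_s)=\Delta_{2s}(\hat G_{2s-1}-\tilde\theta)+(G-\tilde\theta)\Delta_{2s-1}$, so the last term is $\lesssim n^{-1/2}$ by (4.4). As $\varrho^{s_0}=o(n^{-1})$, we obtain $\|S^*\Pi w\|=O_p(\epsilon_n)$. This proves (4.3), with $\chi=\pm u^{\mathrm T}w$.

By Step (i), (4.3) also holds for the untruncated process, to which we now return.

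*Step* (iv): *Proof of* (a) *and* (b). Write $E'$ and $\operatorname{var}'$ for moments given the pilot. We have $g(t)=\langle v,x(t)\rangle$, and under both plans

$$E'L_b=\int g^2\,d\nu=\langle v,\Sigma v\rangle,\qquad E'D_b=\|v\|^2=\theta_j+o_p(1).$$

Put $\theta_v=\langle v,\Sigma v\rangle/\|v\|^2$. Since $\Sigma-\theta_j$ annihilates $\zeta_j$, (4.3) gives

$$\theta_v-\theta_j=O_p(\epsilon_n^2)=o_p(n^{-1/2}).\tag{4.5}$$

Furthermore,

$$\hat\theta_j-\theta_v=\{(\bar L-E'\bar L)-\theta_v(\bar D-E'\bar D)\}/\bar D.\tag{4.6}$$

Under the two-point plan, $\|w\|=1$ and (C) give $E'(Z_b^2\mid T_b)\le C$ and $E'(L_b^2+D_b^2)\le C$. The blocks are conditionally independent and $B\sim n/6$. Root-$n$ consistency follows from (4.5), (4.6) and Chebyshev's inequality.

By (4.3), $\sup_t|g(t)-\chi\theta_j\psi_j(t)|=O_p(\epsilon_n)$, and so $\bar L=\chi^2\theta_j^2+O_p(\epsilon_n)$. This proves (b).

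Now fix the law, and put $w^\circ_k=K^{-1/2}\psi_j(t_k)$. In Euclidean norm,

$$w=\theta_j^{-1}Gw+o_p(1)=\theta_j^{-1}Sv+o_p(1)=\pm w^\circ+o_p(1).$$

Each of $L_b$ and $D_b$ is a bilinear form evaluated at $(w,w)$, and its second moment at $(y,y')$ is at most $C\|y\|^2\|y'\|^2$. Replacing $w$ by $w^\circ$ therefore changes the centered averages in (4.6) by $o_p(n^{-1/2})$.

After this replacement the summands have bounded fourth moments, because $\psi_j$ is bounded. Their first two conditional moments are averages of bounded functions over ordered pairs of anchors. They converge in probability to those of $L_*$ and $D_*$. Since $L_b$ and $D_b$ are conditionally independent, Lyapunov's theorem completes the proof of (a).

*Step* (v): *Proof of* (c). Compare (2.3) with

$$h^\circ=\tfrac14(\zeta_{1j}-\zeta_{2j})(\zeta_{3j}-\zeta_{4j})\int(X_1-X_2)(X_3-X_4)\,d\nu.$$

Given the curves, $U_1-U_2$, $U_3-U_4$ and the average over $l$ in (2.3) are independent. Each has conditional variance at most $q^{-1}$ times a variable whose moments are all bounded. The conditional mean of the average is the integral in $h^\circ$.

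The conditional mean of $U_i$ is $K^{-1/2}\sum_kw_kX_i(t_k)$, and its square is at most $K^{-1}\sum_kX_i(t_k)^2$. After centering it differs from $\pm\zeta_{ij}$ by $o_p(1)$ in $L_2$, by (4.3), and hence in every $L_p$ by interpolation. Thus $E'(h-h^\circ)^2=o_p(1)$.

A $U$-statistic of order $k$ in $d$ independent, identically distributed variables has variance at most $k/d$ times that of its kernel. It differs from its linear projection by $O(d^{-2})$ in mean square [11]. Let $L_b^\circ$ be the block average of $h^\circ$. Given the block's new times, the subjects are independent, and $L_b$ has mean $q^{-1}\sum_lg(T_l)^2$. Therefore

$$\operatorname{var}'(L_b-L_b^\circ)\le Cq^{-1}+4d^{-1}E'(h-h^\circ)^2=o_p(d^{-1}).$$

For $i=1,\ldots,4$ we have $E(h^\circ\mid X_i)=\theta_j(\zeta_{ij}^2+\theta_j)/2$. So, up to centered remainders of variance $o_p(d^{-1})$,

$$L_b-E'L_b=\frac{2\theta_j}d\sum_{i\in b}(\zeta_{ij}^2-\theta_j),\qquad D_b-E'D_b=\frac1d\sum_{i\in b}(\zeta_{ij}^2-\theta_j).$$

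The second formula follows by the same argument, with limiting kernel $(\zeta_{1j}-\zeta_{2j})^2/2$.

Average over the independent blocks and substitute in (4.5) and (4.6). Since $Bd=n-o(n)$, including the scores of the omitted subjects changes the result by $o_p(n^{-1/2})$. ∎

## 5. Proof of Theorem 2.

Until the last step we work with the truncated process and one admissible $\lambda$. By (2.4), $K\le K'\le N$, $\lambda K\asymp\eta^{-1}$ and $\lambda K'\asymp\eta^{-2}$.

We apply Lemmas 1 and 2 at most $O(n)$ times for each $\lambda$, always to maps that are independent of the current batch given the anchors. All the resulting bounds hold together, for all admissible $\lambda$, with probability at least $1-n^{-2}$. In Steps (i)–(iv) the powers of $\log n$ hidden in $\lesssim$ do not depend on $c_2$. Taking $c_2$ large therefore makes every quantity that is $\lesssim\eta^{1/2}$ as small as required.

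*Step* (i): *The weights.* For $A=(G+\lambda)^{-1/2}$ we have $\alpha(A)=1$ and $\beta(A)\le C\eta^{-1/2}$. By Lemma 1, $\hat G$ is $\kappa$-close to $G$, where $\kappa\lesssim\eta^{1/2}$. By Lemma 2, applied to both anchor sets, we may also take $\Sigma_K$ to be $\kappa$-close to $\Sigma'$. By Lemma 2 and the min–max principle, the eigenvalues $\theta_j'$ of $\Sigma'$ satisfy

$$|\theta_j'-\theta_j|\lesssim\eta(\theta_j+\lambda).\tag{5.1}$$

Since $W\hat GW^{\mathrm T}=I$ and $\|W\|^2\le4/\lambda$, we have $\alpha(W)^2\le5/(1-\kappa)\le6$. Also $W\hat G=\operatorname{diag}(\hat\gamma_k)W$, so

$$\|We_k\|\le\frac4\lambda\,\alpha(W)\,\|(G+\lambda)^{-1/2}\hat Ge_k\|\le\frac C\lambda\{G_{kk}^{1/2}+\kappa(G_{kk}+\lambda)^{1/2}\}\lesssim\frac1{\lambda K^{1/2}}.$$

The last inequality uses $\kappa^2\lambda\lesssim\eta\lambda\le2/K$. Thus $\beta(W)\lesssim1$.

Put $V=S^*W^{\mathrm T}$, so that $V^*V=WGW^{\mathrm T}$. Closeness of $\hat G$ to $G$, and Lemma 1 for the batch defining $\Gamma$, give

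$$\|V^*V-I\|\le6\kappa,\qquad\|\Gamma-V^*V\|\lesssim\eta.\tag{5.2}$$

*Step* (ii): *The range of $V$.* Let $h$ be a unit vector in the range of $1(\Sigma'\ge\lambda)$. By Lemma 3 with $s=\lambda$, $h$ is within $7\kappa$ of $h_1=1(\Sigma_K\ge\lambda/2)h$. We can write $h_1=S^*y$, with $y$ in the range of $1(G\ge\lambda/2)$ and $\|y\|\le(2/\lambda)^{1/2}$.

Put $Q=1(\hat G<\lambda/4)$. Both bounds of Lemma 3, with $s=\lambda/2$, give

$$\|S^*Qy\|\le(2\lambda)^{1/2}\|Qy\|\le14\kappa.$$

Since $S^*(I-Q)y$ lies in the range of $V$,

$$\operatorname{dist}(h,\operatorname{range}V)\le21\kappa.\tag{5.3}$$

In particular, if $W$ has no rows then $\theta_1'<\lambda$, and (5.6) below is immediate.

*Step* (iii): *Absorbing the noise.* For $a=1,2$ write $\hat C_aW^{\mathrm T}=S'V+\Delta_a$. We treat the part of $\Delta_a$ along the large eigenvalues of $G'$ as a perturbation of $V$. Define

$$E_a=S'^*(G'+\lambda)^{-1}\Delta_a,\qquad R_a=\lambda(G'+\lambda)^{-1}\Delta_a,\qquad V_a=V+E_a.$$

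Then $\hat C_aW^{\mathrm T}=S'V_a+R_a$ and $S'^*R_a=\lambda E_a$. Consequently

$$W\hat C_1^{\mathrm T}\hat C_2W^{\mathrm T}=V_1^*\Sigma'V_2+\lambda V_1^*E_2+\lambda E_1^*V_2+R_1^{\mathrm T}R_2.\tag{5.4}$$

In the following applications of Lemma 1, $A=W$. The map $A'=S'^*(G'+\lambda)^{-1}$ has $\alpha(A')\le1$ and $\|A'e_k\|\le\lambda^{-1}(2/K')^{1/2}$. So $\beta(A')\le3$, and $\|E_a\|\lesssim\eta$.

Next put $M=\lambda(G'+\lambda)^{-2}$ and $A''=(M\Delta_1)^{\mathrm T}$, so that $R_1^{\mathrm T}R_2=\lambda A''\Delta_2$. We bound the two parts of $\beta(A'')$.

The map $A'=(G'+\lambda)^{1/2}M$ has $\alpha(A')\le1$ and norm at most $\lambda^{-1/2}$, whence $\beta(A')\le C/\eta$. Lemma 1 gives $\alpha(A'')=\|A'\Delta_1\|\lesssim1$.

The row $A'=e_k^{\mathrm T}M$ has $\alpha(A')\le\lambda^{-1/2}$ and $\beta(A')\le C\eta^{-1}\lambda^{-1/2}$. The last assertion of Lemma 1 gives $\|A''e_k\|\lesssim\eta\lambda^{-1/2}$ for every $k$.

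Together these bounds give $\beta(A'')\lesssim1$. Now condition on $\hat C_1$ and apply Lemma 1 to $\hat C_2$, obtaining $\|A''\Delta_2\|\lesssim\eta$. Thus the last three terms of (5.4) have norm $\lesssim\lambda\eta$.

*Step* (iv): *Singular values.* Let $P_a$ project onto the range of $V_a$. By (5.2) and the bound on $E_a$, the map $V_a\Gamma^{-1/2}$ is an isometry composed with a matrix whose distance from $I$ is $\lesssim\eta$. Hence, by (2.5) and (5.4),

$$|\check\theta_j(\lambda)-s_j(P_1\Sigma'P_2)|\lesssim\eta(\theta_j'+\lambda),\qquad s_j(P_1\Sigma'P_2)\le\theta_j'.\tag{5.5}$$

Suppose $\theta_j'\ge\lambda$. Let $U:\mathbb R^j\to\mathcal H$ have as columns the first $j$ orthonormal eigenvectors of $\Sigma'$. Write $\Sigma'=U\Theta U^*+\Sigma_\perp$, where $\Theta\ge\theta_j'I$ and $\|\Sigma_\perp\|\le\theta_j'$. By (5.2), (5.3) and the bound on $E_a$,

$$\sigma=\max_a\|(I-P_a)U\|\lesssim\eta^{1/2}.$$

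We have $U^*P_aU\ge(1-\sigma^2)I$. Since $\Sigma_\perp U=0$,

$$U^*P_1\Sigma'P_2U=(U^*P_1U)\Theta(U^*P_2U)+U^*(I-P_1)\Sigma_\perp(I-P_2)U.$$

The smallest singular value of this matrix is at least $\theta_j'\{(1-\sigma^2)^2-\sigma^2\}$. So $s_j(P_1\Sigma'P_2)\ge\theta_j'(1-3\sigma^2)$.

Combining this with (5.1) and (5.5), there is $\omega\le1/10$, with $\omega\lesssim\eta$, such that

$$\begin{aligned}\check\theta_j(\lambda)&\le\theta_j+\omega(\theta_j+\lambda)&&\text{for all }j,\\ \check\theta_j(\lambda)&\ge\theta_j-\omega(\theta_j+\lambda)&&\text{if }\theta_j\ge2\lambda.\end{aligned}\tag{5.6}$$

*Step* (v): *Choice of $\lambda$.* Halving $\lambda$ multiplies $\eta$ by a factor between $2^{1/2}$ and $2^{3/2}$. For large $n$, $\lambda=1/2$ is admissible and $\lambda=2^{-J}$ is not. So the admissible values are the dyadic numbers in an interval $[\lambda_0,1/2]$, and $\eta(\lambda_0)\ge(\log n)^{-c_2}/3$. Also

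$$\lambda\eta\asymp(\lambda+m^{-1})(N\lambda)^{-1/2}.\tag{5.7}$$

By (5.6), $\check\theta_j(\lambda)\ge3\lambda$ implies $\theta_j\ge2\lambda$, and is implied by $\theta_j\ge4\lambda$. In particular $|\check\theta_j-\theta_j|\le\theta_j$ for every $j$.

If $\theta_j\ge4\lambda_0$, the selected $\lambda$ lies in $(\theta_j/8,\theta_j/2]$. Then (5.6) and (5.7) give

$$|\check\theta_j-\theta_j|\lesssim(\theta_j+m^{-1})(n\theta_j)^{-1/2}.$$

If $\theta\le4\lambda_0$, then $\theta\lesssim R(\theta)$. This follows from (5.7), the bound on $\eta(\lambda_0)$, and the fact that $(\theta+m^{-1})\theta^{-3/2}$ is decreasing. In both cases $|\check\theta_j-\theta_j|\lesssim R(\theta_j)$.

It remains to undo the truncation. If the truncated eigenvalue is below $2\lambda_0$, then $\check\theta_j=0$ and the true eigenvalue is below $4\lambda_0$, so the bound holds for the true eigenvalue. Otherwise both eigenvalues exceed $1/n$, and $R\ge1/n$ at each of them. Their difference, which is $O(n^{-5})$, is then negligible. ∎
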